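\documentclass{article}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}
\RequirePackage[left=1in,right=1in,top=1in,bottom=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\tally}{{\bullet}}
\newcommand{\sep}{{\diamond}}
\newcommand{\cont}[1]{\langle #1 \rangle}

\title{The Optimal $\rho/\mu$ Gain of a Finite State Plant\\ under Output Feedback Cannot Be Approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider finite state plants driven by a control input and an unmeasured disturbance, and we study the smallest $\rho/\mu$ gain achievable by output feedback, for integer weights $\rho$ and $\mu$.
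This is the finite alphabet counterpart of the $H_\infty$ problem.
We first show that every rational gain bound met by a causal controller is met by a finite state controller.
When $\rho$ vanishes exactly at the zero disturbance, we show that finiteness of the optimal gain is decidable, and that a finite optimal gain is at most $2\cdot 4^n\max\mu$ for a plant with $n$ states.
Our main result is that little more can be computed: For an absolute constant $\kappa>0$, no algorithm distinguishes plants with optimal gain $0$ from plants with optimal gain at least $2^{\kappa n}$.
This holds with binary signals, a constant sensor output, and weights that count nonzero symbols.
Finally, we show that the finite optimal gains are exactly the non-negative upper semicomputable reals.
Consequently, no synthesis scheme based on finite state approximations admits a computable bound on the model order needed to approach the optimal gain of these plants.
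\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

\subsection{Motivation}

Robust control over finite alphabets \cite{TMD08} measures performance by a $\rho/\mu$ gain.
A loop has gain at most $\gamma$ if the accumulated cost $\mu$ of its output stays below $\gamma$ times the accumulated size $\rho$ of its disturbance, up to an additive constant.
For finite state machines, such a bound can be verified by inspecting cycles \cite{TMD08}, and enforced under full state feedback by dynamic programming \cite{TMD11}.

When the state is not measured, Tarraf \cite{T12,T13} proposed building a sequence of finite state models whose states are known to the controller, and attempting synthesis on each in turn.
The models of \cite{T13}, developed for plants without exogenous inputs, store the last $i$ input-output pairs.
The semi-completeness statement given there concerns prediction of the sensor output, and leaves open the corresponding question about control.
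If synthesis keeps failing, the model may be too small, finite memory may be insufficient, or the specification may be infeasible.
A designer needs to know which.
The problem of quantifying the memory required for a synthesis task was posed in \cite{T12}.

Linear theory suggests what one might hope for: Bisection finds the optimal $H_\infty$ gain to any accuracy, with controllers whose order is that of the plant \cite{DGKF89}.
We determine how much of this survives over finite alphabets, in the favorable case where the plant is itself a known finite state machine.

\subsection{Overview of the Contribution}

Let $\gamma^*(P)$ be the infimum of the closed loop gains of a finite state plant $P$ over all causal output feedback controllers.
The weights $\rho$ and $\mu$ take non-negative integer values throughout.
We prove the following.

\begin{enumerate}
\item \emph{Finite memory suffices.}
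A rational gain bound met by some causal controller is met by a finite state controller, with no loss of margin (Theorem \ref{Thm:FiniteMemory}).

\item \emph{Finiteness of the gain is decidable} when $\rho$ vanishes exactly at the zero disturbance.
For a plant with $n$ states, either $\gamma^*(P)=\infty$ or $\gamma^*(P)\le 2\cdot4^n\max\mu$ (Theorem \ref{Thm:FiniteGain}).

\item \emph{The gain cannot be approximated.}
No algorithm distinguishes $\gamma^*(P)=0$ from $2^{\kappa n}\le\gamma^*(P)<\infty$, even for plants with binary signals and a constant sensor output (Theorem \ref{Thm:Gap}).
By the previous item, this gap is the largest possible up to the value of $\kappa$.

\item \emph{Computability from above is the only constraint on the gain.}
The finite values of $\gamma^*$ are exactly the non-negative upper semicomputable reals (Theorem \ref{Thm:Values}).
In particular, there is a single finite plant whose optimal gain is not a computable number.
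\end{enumerate}

Thus a search through finite state controllers of increasing order succeeds whenever a rational gain bound can be met.
However, no algorithm can tell when to abandon the search, even if an exponentially large loss of performance is acceptable.
We also transfer the obstruction to scalar piecewise affine plants without exogenous inputs, which belong to the class studied in \cite{T13} (Corollary \ref{Cor:NoExogenous}).

The negative results use two features of the problem: The zero disturbance has zero size, as in the classical $l_2$ setting, and neither the disturbance nor the performance output is measured.

\subsection{Related Work}

Gain conditions of the same form appear in robust reactive synthesis \cite{BGHJ09,TBCSM12}, where they are enforced by solving games of perfect information.

The closest earlier work is that of Degorre, Doyen, Gentilini, Raskin and Toru\'nczyk \cite{DDGRT10} on energy and mean-payoff games with imperfect information.
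They show that existence of a sufficient initial credit is undecidable.
In our terms, this concerns feasibility at one exact value of $\gamma$.
Their reduction, like related ones for weighted automata \cite{ABK11,DGM17}, detects discrepancies of one unit between large counts, and provides no gap in $\gamma$.
We borrow its architecture, in which the controller writes out computations and hidden branches of the plant check them.
Hunter, Pauly, P\'erez and Raskin \cite{HPPR18} give further undecidability results and decidable subclasses.
Both \cite{DDGRT10} and \cite{HPPR18} show that mean-payoff objectives can require infinite memory.

A second line of work shows that undecidability at an exact threshold need not prevent approximation.
Building on Colcombet and Daviaud \cite{CD13}, Daviaud, Guillon and Merlet \cite{DGM17} approximate the joint spectral radius of max-plus matrices to any accuracy.
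This corresponds to our problem with $\rho\equiv1$, a constant sensor output and an unknown initial state.
Akian, Gaubert, Marchesini and Morris \cite{AGMM25} approximate the values of matrix multiplication games under a positivity assumption.
Our main result shows that approximability does not extend to $\rho/\mu$ gains.
Inapproximability is known for probabilistic models \cite{MHC03}, where the gap comes from amplifying probabilities.
We are not aware of an earlier such result for the worst case gain of a finite state machine.
Theorem \ref{Thm:Values} is in the spirit of the characterization of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch \cite{HM10}.

Our positive results adapt known tools.
Theorem \ref{Thm:FiniteMemory} combines the tree folding used in \cite{DDGRT10} for a fixed initial credit with ordinal progress measures \cite{Kl91,Oh23}.
The ordinals are needed because the additive constant in a $\rho/\mu$ condition may depend on the hidden trajectory.
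Theorem \ref{Thm:FiniteGain} uses the breakpoint construction \cite{MH84}, in the form developed for semi-deterministic automata \cite{BHSST16}.
Forcing an exponentially long input with a small machine is also classical \cite{MS72}.
The main new ingredient is an encoding of computations that survives a large multiplicative error in every check, however long the computation is.

\subsection{Organization and Notation}

Section \ref{Sec:Preliminaries} collects definitions and Section \ref{Sec:Setup} states the problem.
The positive results are proved in Section \ref{Sec:Controllers}.
We construct a family of plants in Section \ref{Sec:Construction}, bound their optimal gains in Section \ref{Sec:Properties}, and derive the negative results in Section \ref{Sec:Limits}.
Section \ref{Sec:Conclusions} lists remaining questions.

We write $\mathbb{Z}_+$ for the non-negative integers.
For a finite word $w$, its length is $|w|$, its $m$-fold repetition is $w^m$, and its infinite repetition is $w^\infty$.
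The infimum of the empty set is $\infty$.

\section{Preliminaries}
\label{Sec:Preliminaries}

\subsection{Systems and Performance Specifications}

\begin{defnt}
A finite plant $P$ is a system
\begin{equation}
\label{Eq:Plant}
x(t+1)=f(x(t),u(t),r(t)),\qquad y(t)=g(x(t)),\qquad v(t)=h(x(t)),
\end{equation}
together with a nonempty set $\mathcal{X}_0$ of possible initial states and weights $\rho:\mathcal{R}\to\mathbb{Z}_+$, $\mu:\mathcal{V}\to\mathbb{Z}_+$.
The state $x$, control $u$, disturbance $r$, sensor output $y$ and performance output $v$ range over finite sets $\mathcal{X}$, $\mathcal{U}$, $\mathcal{R}$, $\mathcal{Y}$ and $\mathcal{V}$.
We put $n=|\mathcal{X}|$.
\end{defnt}

The weight $\rho$ is \emph{positive definite} if it vanishes at exactly one letter, denoted $0$.
The plant is \emph{blind} if $g$ is constant.
It is \emph{binary} if $\mathcal{U}=\mathcal{R}=\mathcal{V}=\{0,1\}$, $\rho(r)=r$, $\mu(v)=v$ and $|\mathcal{X}_0|=1$.

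\begin{defnt}
A controller is an arbitrary map $K$ from nonempty words over $\mathcal{Y}$ to $\mathcal{U}$, acting by $u(t)=K(y(0)\cdots y(t))$.
It is finite state, of order $|\mathcal{Q}|$, if it has a realization with states in a finite set $\mathcal{Q}$, in which $q(0)$ is a function of $y(0)$, $q(t+1)$ is a function of $(q(t),y(t+1))$, and $u(t)$ is a function of $q(t)$.
It is a window controller of length $i$ if $u(t)$ is a function of $y(t)$ and the preceding $\min\{t,i\}$ input-output pairs.
\end{defnt}

Window controllers are finite state, and they include the state feedback laws on the models $M_i$ of \cite{T13}.
For a blind plant, a controller is simply an input sequence.

\begin{defnt}
A controller $K$ meets the bound $\gamma\ge0$ if every closed loop trajectory satisfies
\begin{equation}
\label{Eq:Objective}
\sup_{T\ge0}\ \sum_{t=0}^{T}\big(\mu(v(t))-\gamma\rho(r(t))\big)<\infty .
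\end{equation}
The gain of $K$ is the infimum of the bounds it meets.
The optimal gain $\gamma^*(P)$ is the infimum of the gains of all controllers.
\end{defnt}

The supremum in (\ref{Eq:Objective}) may depend on the trajectory, as in \cite{TMD08,T13}.
If $K$ is finite state, the closed loop is a finite graph, and every path decomposes into cycles and one simple path.
Hence $K$ meets $\gamma$ if and only if $\sum\mu\le\gamma\sum\rho$ along every reachable simple cycle \cite{TMD08}.
The gain of a finite state controller is therefore rational or infinite, and can be computed exactly.

\subsection{Counter Automata and Computability}

\begin{defnt}
A two-counter automaton $Z$ is a finite directed graph with an initial vertex and a set of accepting vertices.
Each edge is labelled by a letter $\ma$ or $\mb$, or by an operation $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$, where $j\in\{1,2\}$.
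Both counters start at zero, and $\mathrm{inc}_j$ and $\mathrm{dec}_j$ change counter $j$ by $+1$ and $-1$.
A path from the initial vertex is legal if counter $j$ is positive before every $\mathrm{dec}_j$ and is zero at every $\mathrm{zero}_j$.
A word is accepted if it is the sequence of letters on a legal path to an accepting vertex.
\end{defnt}

\begin{thm}[Minsky \cite{Mi61}; see also Chapter 7 of \cite{HU79}]
\label{Thm:Minsky}
From a Turing machine accepting a language over $\{\ma,\mb\}$, one can construct a two-counter automaton accepting the same language.
In particular, it is undecidable whether a two-counter automaton with no edges labelled by letters accepts the empty word.
\end{thm}

We associate with $Z$ the number
\begin{equation}
\label{Eq:Alpha}
\alpha(Z)=\inf\Big\{\frac{a}{b+1}\ \Big|\ Z\text{ accepts a word with $a$ letters $\ma$ and $b$ letters $\mb$}\Big\}.
\end{equation}
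A real number is \emph{upper semicomputable} if the set of rationals exceeding it is recursively enumerable.
Such a number need not be computable.
An example is $\sum 2^{-j}$, summed over the indices $j$ of the Turing machines that do not halt.

\section{Problem Setup}
\label{Sec:Setup}

Given a finite plant (\ref{Eq:Plant}) and the objective (\ref{Eq:Objective}), we ask three questions:
\begin{enumerate}
\item Is any performance lost by restricting attention to finite state controllers?
\item Can one decide whether a finite gain is achievable?
\item Can one compute $\gamma^*(P)$ approximately, or bound the order of a nearly optimal controller?
\end{enumerate}

\section{Finite State Controllers}
\label{Sec:Controllers}

\subsection{Sufficiency of Finite Memory}

Suppose that $K$ meets a rational bound $\gamma$.
Call a history $\eta=y(0)\cdots y(t)$ \emph{feasible} if it occurs in closed loop, and let $X(\eta)$ be the set of values of $x(t)$ on the closed loop trajectories that produce it.
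Form a graph whose nodes are the pairs $(\eta,x)$ with $x\in X(\eta)$.
For every $r\in\mathcal{R}$, it has an edge from $(\eta,x)$ to $(\eta\,g(x'),x')$, where $x'=f(x,K(\eta),r)$.
The weight of this edge is $\mu(h(x))-\gamma\rho(r)$ multiplied by the denominator of $\gamma$, and so is an integer.

\begin{prop}
\label{Prop:Rank}
One can assign to each node $\nu$ an ordinal $\lambda(\nu)$ and a number $\varphi(\nu)\in\mathbb{Z}_+$ such that, for every edge from $\nu$ to $\nu'$ of weight $\sigma$, either $\lambda(\nu')<\lambda(\nu)$, or
\[
\lambda(\nu')=\lambda(\nu)\quad\text{and}\quad \sigma+\varphi(\nu')\le\varphi(\nu).
\]
\end{prop}

\begin{proof}
Let $W$ be a set of nodes.
Call $\nu\in W$ bounded in $W$ if the weights of the finite paths that start at $\nu$ and stay in $W$ are bounded above.
Every nonempty $W$ contains such a node.
Otherwise we could concatenate infinitely many paths of weight at least one.
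The resulting path would be the tail of a closed loop trajectory violating (\ref{Eq:Objective}).

Let $W_0$ be the set of all nodes.
Obtain $W_{\lambda+1}$ by removing from $W_\lambda$ the nodes bounded in it, and take intersections at limit ordinals.
Every node is eventually removed.
If $\nu\in W_\lambda\setminus W_{\lambda+1}$, put $\lambda(\nu)=\lambda$, and let $\varphi(\nu)$ be the largest weight of a path from $\nu$ in $W_\lambda$, the empty path included.

Consider an edge from this $\nu$ to $\nu'$.
If $\nu'\notin W_\lambda$, then $\lambda(\nu')<\lambda$.
Otherwise every path from $\nu'$ in $W_\lambda$ has weight at most $\varphi(\nu)-\sigma$, which gives the second alternative.
\end{proof}

\begin{thm}
\label{Thm:FiniteMemory}
Consider a finite plant $P$ and a rational $\gamma\ge0$.
If some controller meets $\gamma$, then some finite state controller meets $\gamma$.
In particular, $\gamma^*(P)$ is the infimum of the gains of finite state controllers.
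\end{thm}

\begin{proof}
For feasible histories, write $\eta\preceq\eta'$ if $X(\eta)=X(\eta')$ and
\[
\lambda(\eta,x)\le\lambda(\eta',x),\qquad \varphi(\eta,x)\le\varphi(\eta',x)\qquad\text{for all }x\in X(\eta).
\]
Call $\eta'$ reducible if $\eta\preceq\eta'$ for some nonempty proper prefix $\eta$ of $\eta'$.
Let $\mathcal{Q}$ consist of the feasible histories that have no reducible prefix and are not themselves reducible.

The set $\mathcal{Q}$ is finite.
Otherwise, by K\"onig's lemma, it would contain all prefixes of an infinite word.
Pass to a subsequence of these prefixes on which $X$ is constant.
Every infinite sequence of ordinals has an infinite nondecreasing subsequence.
At most $2n$ further extractions therefore give a sequence that is increasing for $\preceq$, a contradiction.

The new controller has state set $\mathcal{Q}$, starts at $q(0)=y(0)$, and applies $u(t)=K(q(t))$.
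On receiving $y(t+1)$ it forms $\eta'=q(t)y(t+1)$.
If $\eta'\in\mathcal{Q}$, it moves to $\eta'$.
If $\eta'$ is feasible and not in $\mathcal{Q}$, then $\eta'$ is reducible, and the controller moves to a fixed proper prefix $\eta\preceq\eta'$, which lies in $\mathcal{Q}$.
Its remaining transitions are arbitrary.

By induction, $x(t)\in X(q(t))$ along every trajectory of the new closed loop, and the arbitrary transitions are never used.
Put $\nu(t)=(q(t),x(t))$.
The step from $\nu(t)$ to $\nu(t+1)$ consists of an edge, of weight $\sigma(t)$ say, possibly followed by a replacement that increases neither $\lambda$ nor $\varphi$.
Hence the ordinals $\lambda(\nu(t))$ are nonincreasing, and so are constant from some time $t_0$ on.
For $t\ge t_0$, Proposition \ref{Prop:Rank} gives $\sigma(t)\le\varphi(\nu(t))-\varphi(\nu(t+1))$.
Thus $\sum_{t=t_0}^T\sigma(t)\le\varphi(\nu(t_0))$ for all $T\ge t_0$, which proves (\ref{Eq:Objective}).
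\end{proof}

\begin{remark}
Window controllers would not suffice in Theorem \ref{Thm:FiniteMemory}.
Consider a binary plant that stores $r(0)$, displays it as $y(1)$, and then waits with $y=0$.
While it waits, each input $u=1$ produces $v=1$ for one step.
A later disturbance $r=1$ raises $y$ for one step, at which the input must equal the stored bit.
From then on $v=0$ if it does, and $v=1$ if it does not.
A controller that remembers the bit has gain zero.
A window controller of finite gain must eventually apply only zeros during an undisturbed wait, whichever bit was stored.
The two windows then coincide, so a late disturbance is answered incorrectly for one of the bits.
Every window controller therefore has infinite gain.
\end{remark}

\subsection{Ensuring Finite Gain}

\begin{thm}
\label{Thm:FiniteGain}
For finite plants with positive definite $\rho$, it is decidable whether $\gamma^*(P)<\infty$.
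If this holds, some controller of order at most $4^n$ has gain at most $2\cdot4^n\max\mu$.
\end{thm}

\begin{proof}
We define a game of perfect information.
A position is a triple $(X,S,O)$, where $S$ and $O$ are disjoint subsets of $X\subseteq\mathcal{X}$ and $\mu\circ h$ vanishes on $S$.
There are at most $M=4^n$ positions.
Here $X$ contains the possible current states, $S$ contains those promised to incur no cost until the next disturbance, and $O$ contains those for which this promise is awaited.
The initial positions are $(\mathcal{X}_0\cap g^{-1}(y),\emptyset,\emptyset)$, for those $y$ that make the first set nonempty.

In each round the controller picks $u$, and its opponent picks $y$ such that
\[
X'=\{f(x,u,r)\mid x\in X,\ r\in\mathcal{R}\}\cap g^{-1}(y)
\]
is nonempty.
For $W\subseteq X$, put $W^+=\{f(x,u,0)\mid x\in W\}\cap g^{-1}(y)$.
The controller then picks a set $S'$ on which $\mu\circ h$ vanishes, with $S^+\subseteq S'\subseteq X'$, and loses if there is none.
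Finally, $O'=O^+\setminus S'$ if $O\ne\emptyset$, and $O'=X'\setminus S'$ if $O=\emptyset$.
The controller wins if $O=\emptyset$ infinitely often.
This is a finite B\"uchi game, so the controller's winning set is computable and one memoryless strategy wins from all of it \cite{GTW02}.
We show that $\gamma^*(P)<\infty$ exactly when all initial positions are winning.

Suppose that $K$ has finite gain.
Play the inputs prescribed by $K$.
After a history $\eta$, choose as $S'$ the set of $x\in X(\eta)$ for which the closed loop continuation from $(\eta,x)$ under $r\equiv0$ has zero cost at all times, the present included.
These choices are admissible.
If $O(t)\neq\emptyset$ for all $t\ge t_0$, K\"onig's lemma gives states $x(t)\in O(t)$ with $x(t+1)=f(x(t),u(t),0)$ for $t\ge t_0$.
They form an undisturbed tail of a closed loop trajectory.
By (\ref{Eq:Objective}) its cost is eventually zero, so $x(t)\in S(t)$ for large $t$.
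This contradicts $S(t)\cap O(t)=\emptyset$, and the strategy is winning.

Conversely, a memoryless winning strategy defines a controller of order at most $M$, under which $x(t)\in X(t)$ always.
Any $M$ consecutive times include one with $O=\emptyset$, since otherwise the opponent could repeat a cycle of positions with $O\ne\emptyset$ forever.
Suppose that $t\ge2M$ and that $r$ vanishes at times $t-2M,\dots,t-1$.
This interval contains two successive times $t_1<t_2$ at which $O=\emptyset$.
The plant state lies in $S\cup O$ at time $t_1+1$, and stays there up to time $t_2$.
It therefore lies in $S$ at time $t_2$, and stays in $S$ up to time $t$.
Hence $\mu(v(t))=0$.
Since $\rho(r)\ge1$ for $r\neq0$, it follows that
\[
\sum_{t=0}^T\mu(v(t))\le 2M\max\mu\,\Big(1+\sum_{t=0}^T\rho(r(t))\Big)\qquad\text{for all }T. \qedhere
\]
\end{proof}

\section{Construction of $P_{Z,k}$}
\label{Sec:Construction}

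Given a two-counter automaton $Z$ and an integer $k\ge1$, we now construct a blind binary plant $P_{Z,k}$.
Its optimal gain will equal $\alpha(Z)$ whenever $\alpha(Z)\le2^{k/6}/4$.

\subsection{Inspiration for the Construction}

Suppose that two numbers $A$ and $B$ appear in unary in the control input.
A plant can produce a unit of cost at each symbol of $A$, and require a unit of disturbance at each symbol of $B$ in order to continue.
If this test can be repeated indefinitely, a controller of gain $\gamma$ must essentially keep $A\le\gamma B$.
Since $\rho(0)=0$, the plant can wait between the two numbers for any length of time without affecting the ratio.

Such tests determine numbers only up to a factor.
They cannot protect a counter stored as $j$ or as $2^j$, because the permitted errors accumulate.
They can, however, verify a product up to a factor: The controller writes many groups of symbols, and the plant tests the size of one group, the number of groups, or the total.
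Repeated squaring of a large number $N$ can therefore be verified.
On the scale of logarithms to base $N$, squaring is doubling with a bounded additive error.
After $j$ steps the logarithm is within a \emph{fixed} factor of $2^j$, however large $j$ is.

Taking square roots would destroy this property.
We therefore store each counter as the difference of two numbers of squarings, and only ever increase them.

\subsection{Details of the Construction}

\noindent{\bf Commands:}
There are eight registers, $e$, $p$, $s$, $s'$, $c_1^+$, $c_1^-$, $c_2^+$ and $c_2^-$.
A command is a \emph{write} $[z]$, an \emph{assertion} $[z<z'+z'']$ or $[z>z'+z'']$, or a \emph{mark} $\ma$ or $\mb$.
Here $z,z',z''$ are registers, not necessarily distinct.
We use the abbreviations
\begin{align*}
D(z\leftarrow z')&=[p]\,[p<z'+z']\,[z]\,[z<p+e]\,[z>z'+z'],\\
D^4(z\leftarrow z')&=D(s\leftarrow z')\,D(s'\leftarrow s)\,D(s\leftarrow s')\,D(z\leftarrow s).
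\end{align*}
In every use of $D$ below, the registers $z$, $z'$ and $p$ are distinct.

\bigskip
\noindent{\bf Programs:}
Take any path of $Z$ from the initial vertex to an accepting vertex, legal or not.
Its \emph{program} begins with $[e]$, followed by $D^4(c\leftarrow e)$ for $c=c_1^+,c_1^-,c_2^+,c_2^-$.
It continues with the labels of the path, where letters are kept as marks and operations are replaced as follows:
\begin{align*}
\mathrm{inc}_j&\ \mapsto\ D^4(c_j^+\leftarrow c_j^+),\\
\mathrm{zero}_j&\ \mapsto\ [c_j^+<c_j^-+c_j^-],\\
\mathrm{dec}_j&\ \mapsto\ D(s\leftarrow c_j^-)\,D(s'\leftarrow s)\,[c_j^+>s'+s']\,D^4(c_j^-\leftarrow c_j^-).
\end{align*}
Every register is written before it appears in an assertion, and $e$ is written only once.
The programs form a regular language.
We construct a deterministic finite automaton for it, and denote its number of states by $n_Z$.

\bigskip
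\noindent{\bf Transcripts:}
The control alphabet consists of the commands, the bits $0$ and $1$, a tally $\tally$, a separator $\sep$ and an end symbol $\#$.
A \emph{key} is a word $\tally\,b_1\,\tally\,b_2\cdots\tally\,b_m$ in which every $b_i$ is a block of $k$ bits, $b_1=0^k$ and $b_m=1^k$.
Blocks are read as integers, least significant bit first.
The key is \emph{correct} if $b_{i+1}\equiv b_i+1\pmod{2^k}$ for all $i<m$.
A correct key contains at least $2^k$ tallies, and one correct key contains exactly $2^k$.

A \emph{transcript} is obtained from a program by inserting a \emph{field} after each write and each assertion, and appending $\#$.
The fields have the following forms:
\begin{itemize}
\item After $[e]$, a key followed by any number of tallies.
\item After any other write, a positive number of tallies.
\item After an assertion, a word $\sep\,\tally^{m_1}\,\sep\,\tally^{m_2}\cdots\sep\,\tally^{m_l}$ consisting of $l\ge1$ groups, with all $m_i\ge1$.
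\end{itemize}
At any point of a transcript, the \emph{content} $\cont{z}$ of a register is the number of tallies in the field of its latest write.
The \emph{comparisons} of an assertion $[z<z'+z'']$ are the ordered pairs
\begin{equation}
\label{Eq:Comparisons}
\big(\cont{z},\ m_1+\dots+m_l\big),\qquad \big(m_i,\ \cont{z'}\big)\ \ (1\le i\le l),\qquad \big(l,\ \cont{z''}\big).
\end{equation}
The comparisons of $[z>z'+z'']$ are the same pairs, each reversed.
There are thus six \emph{kinds} of comparison, according to the direction of the assertion and the position of the register in it.
In every comparison $(A,B)$, the controller will want $A$ to be small relative to $B$.

\bigskip
\noindent{\bf Transition Function:}
We first describe a plant $\bar P$ over the alphabet above, whose output $v\in\{0,1\}$ is produced on transitions.
An \emph{error} is a step with $v=1$, and a \emph{pulse} is a step with $r\ne0$.
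The weights $\mu$ and $\rho$ count errors and pulses.

There is an \emph{idle} state, an absorbing \emph{safe} state with no errors, and an absorbing \emph{failed} state with an error at every step.
In the idle state, a pulse starts one of the tests below.
Each test has its own nonzero disturbance letter, with six letters for the six kinds of comparison.
A pulse whose test cannot start at the current input letter is ignored.
The initial state behaves like the idle state, but also allows the syntax test.
Within a test all pulses are equivalent, and to \emph{demand} a pulse means to move to the safe state if $r=0$.
Pulses have no effect, and there are no errors, except as stated.

\begin{enumerate}
\item \emph{Syntax test.}
It starts only at time zero and reads the entire input.
It moves to the failed state as soon as the input read is not a prefix of a concatenation of transcripts.

\item \emph{Termination test.}
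It starts at any letter.
It then produces an error at each step until it next reads $\#$, when it moves to the safe state.

\item \emph{Key test.}
It starts at a tally and scans the following bits, remembering whether all have been ones.
A second pulse selects a bit.
If a letter other than a bit comes first, the plant moves to the safe state.
The expected bit of the next block is the complement of the selected bit if all earlier bits of its block are ones, and is the selected bit otherwise.
The plant moves to the failed state if the letter $k+1$ steps later is the complement of the expected bit, with no command or $\#$ in between.
In all other cases it moves to the safe state.

\item \emph{Comparison test}, of a given kind.
It starts at a write $[z]$, remembers $z$, and \emph{counts} the tallies in the field.
From the first letter after the field, it waits.
Another $[z]$, or $\#$, sends it to the safe state.
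A second pulse, at an assertion of the given direction with $z$ in the given position, ends the wait.
The test then counts the quantity paired with $\cont{z}$ in (\ref{Eq:Comparisons}): all tallies of the assertion's field, the tallies of one group, or the separators.
A single group is selected by a third pulse at its separator, and the plant moves to the safe state if the field ends with none selected.
Otherwise it returns to idle on the first letter after the field.

The kind determines which of the two counted quantities is $A$ and which is $B$.
To count a symbol of $A$ is to produce an error.
To count a symbol of $B$ is to demand a pulse.

\item \emph{Ratio test.}
It starts at $[e]$, produces an error at each mark $\ma$, demands a pulse at each mark $\mb$, and returns to idle on $\#$.
\end{enumerate}

The alphabets of $\bar P$ do not depend on $Z$ or $k$.
The syntax test needs $O(k)$ states for the key and $O(n_Z)$ for the rest of a transcript, the key test needs $O(k)$, and the other tests need a fixed number.

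\bigskip
\noindent{\bf Binary Signals:}
Fix a sufficiently large absolute constant $\ell\ge2$ and a surjection from $\{0,1\}^\ell$ onto the control alphabet of $\bar P$.
Fix also a map from $\{0,1\}^\ell$ to its disturbance alphabet, under which $0^\ell$ is the only preimage of $0$ and every nonzero letter has a preimage containing a single one.
The plant $P_{Z,k}$ buffers its two binary inputs over frames of $\ell$ steps.
At the end of each frame it decodes them, performs one step of $\bar P$, and displays the resulting $v$ for one time step.
At all other times $v=0$.
Its sensor output is constant.
This is a blind binary plant of the form (\ref{Eq:Plant}), and
\begin{equation}
\label{Eq:Size}
n\le C_0\,(n_Z+k)
\end{equation}
for an absolute constant $C_0$.

\section{Properties of the Construction}
\label{Sec:Properties}

\subsection{Conditions on the Programs}

\begin{defnt}
A valuation of a program assigns a real number to each write, with the value $1$ assigned to $[e]$.
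A register holds the value of its latest write.
The valuation is strict if all values are integer multiples of $1/10$, all are at least $1$, and all assertions hold strictly.
It is loose if $z\le z'+z''+1/2$ at every assertion $[z<z'+z'']$, and $z\ge z'+z''-1/2$ at every assertion $[z>z'+z'']$.
\end{defnt}

\begin{prop}
\label{Prop:Programs}
The program of a legal path has a strict valuation.
Conversely, if the program of a path has a loose valuation, then the path is legal.
\end{prop}

\begin{proof}
Give $e$ depth $0$, and let $D(z\leftarrow z')$ give $z$ the depth of $z'$ plus one.
Write $d_j^\pm$ for the depths of $c_j^\pm$.
Between the translations of successive labels, $d_j^+-d_j^-$ is four times the value of counter $j$.

Suppose that the path is legal.
In each $D(z\leftarrow z')$, choose $p=2z'-1/2$ and $z=2z'+1/10$.
Its three assertions hold strictly, and a register of depth $d$ holds $(11\cdot2^d-1)/10$, which lies in $[2^d,\ 1.1\cdot2^d)$.
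At $\mathrm{zero}_j$ the depths agree, so $c_j^+=c_j^-<2c_j^-$.
At the assertion $[c_j^+>s'+s']$ of $\mathrm{dec}_j$, we have $d_j^+\ge d_j^-+4$ and $s'$ has depth $d_j^-+2$.
Therefore
\[
c_j^+\ge16\cdot2^{d_j^-}>8.8\cdot2^{d_j^-}>2s'.
\]
The valuation is strict.

Now take a loose valuation of the program of any path.
The assertions of $D(z\leftarrow z')$ give $2z'-1/2\le z\le2z'+2$.
By induction from $e=1$, a register of depth $d$ satisfies
\begin{equation}
\label{Eq:NoDrift}
2^{d-1}+\tfrac12\ \le\ z\ \le\ 3\cdot2^d-2.
\end{equation}
Assume that the path is legal up to a given label, so that both counters are non-negative.
If the label is $\mathrm{zero}_j$, then $c_j^+\le2c_j^-+1/2$, and (\ref{Eq:NoDrift}) gives $2^{d_j^+}<12\cdot2^{d_j^-}$.
Hence $d_j^+-d_j^-<4$ and the counter is zero.
If the label is $\mathrm{dec}_j$, then $c_j^+\ge2s'-1/2$, and (\ref{Eq:NoDrift}) gives $3\cdot2^{d_j^+}>4\cdot2^{d_j^-}$.
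Hence $d_j^+>d_j^-$ and the counter is positive.
The whole path is legal by induction.
\end{proof}

\subsection{Conditions on the Transcripts}

\begin{prop}
\label{Prop:Honest}
Suppose that $Z$ accepts a word $\omega$, and let $\varepsilon>0$.
There is a transcript with a correct key whose marks spell $\omega$ and all of whose comparisons satisfy $A\le\varepsilon B$.
\end{prop}

\begin{proof}
Take the program of a legal accepting path for $\omega$, with the strict valuation of Proposition \ref{Prop:Programs}.
Choose an integer $E\ge\max\{1/\varepsilon,2^k\}$.
Give each write of value $\xi$ the content $E^{30\xi}$, which is an integer divisible by $E$.
For $[e]$, this is done by padding the shortest correct key.
Each assertion holds with margin at least $1/10$, which corresponds to a factor $E^3$ in the contents.

At $[z<z'+z'']$, take $l=\cont{z''}/E$ groups of size $\cont{z'}/E$.
Their total is $\cont{z'}\cont{z''}/E^2\ge E\cont{z}$.
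At $[z>z'+z'']$, take $l=E\cont{z''}$ groups of size $E\cont{z'}$.
Their total is $E^2\cont{z'}\cont{z''}\le\cont{z}/E$.
In both cases every comparison satisfies $A\le B/E$.
\end{proof}

\begin{prop}
\label{Prop:Sound}
Consider a transcript with a correct key, all of whose comparisons satisfy $A\le2^{k/6}B$.
Its marks spell a word accepted by $Z$.
\end{prop}

\begin{proof}
Let $H=2^{k/6}$ and $N=\cont{e}$.
The key is correct, so $N\ge2^k$ and $H^3\le N^{1/2}$.
At an assertion $[z<z'+z'']$,
\[
\cont{z}\le H\,l\,\max_i m_i\le H^3\cont{z'}\cont{z''}.
\]
At an assertion $[z>z'+z'']$,
\[
\cont{z'}\cont{z''}\le H^2\,l\,\min_i m_i\le H^3\cont{z}.
\]
The logarithms of the contents to base $N$ thus form a loose valuation, and Proposition \ref{Prop:Programs} applies.
\end{proof}

\subsection{Condition on the Gain}

We now combine these facts into a two-sided estimate of the optimal gain.

\begin{lemma}
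\label{Lemma:Gain}
Consider $P_{Z,k}$, and put $\beta=\min\{\alpha(Z),\,2^{k/6}/4\}$.
\begin{enumerate}[a)]
\item Every $\gamma>\alpha(Z)$ is met by a periodic input.
\item For $0\le\gamma<\beta$ and every input sequence, some disturbance with infinitely many zeros violates (\ref{Eq:Objective}).
\end{enumerate}
In particular, $\beta\le\gamma^*(P_{Z,k})\le\alpha(Z)$.
\end{lemma}

\begin{proof}
We work first with $\bar P$.
Call a test \emph{completed} if it returns to idle.
When the input is a concatenation of transcripts, the completed tests are of two types, and each takes place within one transcript:
\begin{itemize}
\item A test of a comparison $(A,B)$ has exactly $A$ errors and at least $B$ pulses.
Every comparison of the transcript can be tested with at most $B+3\le4B$ pulses.
\item A ratio test, on a transcript with $a$ marks $\ma$ and $b$ marks $\mb$, has exactly $a$ errors and at least $b+1$ pulses.
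It can be performed with exactly $b+1$ pulses.
\end{itemize}

a) Since $\gamma>\alpha(Z)\ge0$, the automaton accepts a word with $a\le\gamma(b+1)$.
Let $w$ be the transcript given by Proposition \ref{Prop:Honest} for this word and $\varepsilon=\gamma$, and apply the input $w^\infty$.
Neither the syntax test nor a key test can reach the failed state.
Every trajectory thus consists of idle steps and completed tests, possibly followed by one test that never returns to idle.
Idle steps and completed tests contribute non-positive amounts to the sum in (\ref{Eq:Objective}).
Any one test, completed or not, produces at most $|w|$ errors.
Hence every partial sum is at most $|w|$.

b) Fix an input sequence.
If one of its prefixes is not a prefix of a concatenation of transcripts, the syntax test produces infinitely many errors from one pulse.
If it contains finitely many symbols $\#$, a termination test started after the last of them does the same.
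Otherwise the input is an infinite concatenation of transcripts.
If one of them has an incorrect key, a key test produces infinitely many errors from two pulses.
In all these cases (\ref{Eq:Objective}) fails.

Assume now that all keys are correct, and choose one test in each transcript as follows.
If some comparison has $A>2^{k/6}B$, test it with at most $4B$ pulses.
If there is no such comparison, Proposition \ref{Prop:Sound} and (\ref{Eq:Alpha}) give $a\ge\alpha(Z)(b+1)$, and we perform the ratio test with $b+1$ pulses.
In either case there is at least one pulse, and the number of errors is at least $\beta$ times the number of pulses.
The plant is idle again when the next transcript begins.
With $r=0$ outside the chosen tests, every transcript therefore adds at least $\beta-\gamma>0$ to the sum, and (\ref{Eq:Objective}) fails.

Finally we pass to $P_{Z,k}$.
Its errors are those of the decoded trajectory of $\bar P$, with a bounded delay, and a frame decoded as a pulse contains at least one $1$.
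So a periodic encoding of $w^\infty$ proves a).
For b), decode the given input and take the disturbance found above.
Encode each of its pulses by a frame with a single $1$, and each zero by $0^\ell$.
The counts of errors and pulses are unchanged, and there are infinitely many zeros because $\ell\ge2$.
\end{proof}

\section{Limits of $\rho/\mu$ Synthesis}
\label{Sec:Limits}

We begin with the main result.

\begin{thm}
\label{Thm:Gap}
There is an absolute constant $\kappa>0$ such that no algorithm, given a blind binary plant $P$ with $n$ states satisfying one of the following, determines which one holds:
\begin{enumerate}[(i)]
\item $\gamma^*(P)=0$, and every $\gamma>0$ is met by a window controller.
\item $2^{\kappa n}\le\gamma^*(P)<\infty$.
\end{enumerate}
The statement becomes false if (ii) is replaced by $\gamma^*(P)>2\cdot4^n$.
\end{thm}

\begin{proof}
Let $Z$ be a two-counter automaton with no edges labelled by letters.
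Take $k=\max\{n_Z,24\}$ and $P=P_{Z,k}$, so that $n\le2C_0k$ by (\ref{Eq:Size}).

If $Z$ accepts the empty word, then $\alpha(Z)=0$, and by Lemma \ref{Lemma:Gain} every $\gamma>0$ is met by a periodic input.
An input of period $i$ is generated by a window controller of length $i$: The length of the window determines $t$ when $t<i$, and $u(t)=u(t-i)$ afterwards.
Thus (i) holds.

If $Z$ accepts nothing, then $\alpha(Z)=\infty$, and Lemma \ref{Lemma:Gain} gives
\[
\gamma^*(P)\ge2^{k/6-2}\ge2^{k/12}\ge2^{\kappa n},\qquad \kappa=\frac{1}{24C_0}.
\]
So either (ii) holds or $\gamma^*(P)=\infty$, and the latter can be detected by Theorem \ref{Thm:FiniteGain}.
An algorithm distinguishing (i) from (ii) would therefore contradict Theorem \ref{Thm:Minsky}.

For the last assertion, Theorem \ref{Thm:FiniteGain} shows that $\gamma^*(P)>2\cdot4^n$ is equivalent to the decidable condition $\gamma^*(P)=\infty$.
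\end{proof}

The same construction identifies all the values that the optimal gain can take.

\begin{thm}
\label{Thm:Values}
For a real number $\alpha\ge0$, the following are equivalent:
\begin{enumerate}[a)]
\item $\alpha$ is the optimal gain of a finite plant.
\item $\alpha$ is the optimal gain of a blind binary plant.
\item $\alpha$ is upper semicomputable.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly b) implies a).
Assume a).
By Theorem \ref{Thm:FiniteMemory}, a rational exceeds $\alpha$ exactly when it exceeds the gain of some finite state controller.
These controllers can be enumerated and their gains computed, which proves c).

Assume c).
The language $\{\ma^a\mb^b\mid a/(b+1)>\alpha\}$ is recursively enumerable, so it is accepted by a two-counter automaton $Z$, and $\alpha(Z)=\alpha$.
Choose $k$ with $2^{k/6}/4\ge\alpha$.
Lemma \ref{Lemma:Gain} gives $\gamma^*(P_{Z,k})=\alpha$.
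\end{proof}

\begin{remark}
The condition $\gamma^*(P)=0$ is the finite alphabet form of almost disturbance decoupling.
Deciding it is $\Pi^0_2$-complete, and so is strictly harder than the halting problem.
Membership in $\Pi^0_2$ follows from Theorem \ref{Thm:FiniteMemory}.
For hardness, given a recursively enumerable $W\subseteq\mathbb{Z}_+$, let $Z$ accept $\{\ma\mb^b\mid b\in W\}$.
By Lemma \ref{Lemma:Gain}, $\gamma^*(P_{Z,1})=0$ exactly when $W$ is infinite, which is a $\Pi^0_2$-complete property.
\end{remark}

The following consequences apply to every synthesis method that returns finite state controllers, whatever approximate models it uses.

\begin{cor}
\label{Cor:Order}
The following hold for blind binary plants, with $\kappa$ as in Theorem \ref{Thm:Gap}.
\begin{enumerate}[a)]
\item No algorithm halts on every plant and returns a finite state controller of gain less than $2^{\kappa n}$ whenever $\gamma^*(P)=0$.
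\item There is no computable function $F$ such that every plant satisfying (i) has a controller of gain less than $2^{\kappa n}$ and order at most $F(n)$.
The same holds with window length in place of order.
\item There is a plant of finite optimal gain with the following property.
If $\gamma_N$ is the least gain among controllers of order at most $N$, then $\gamma_N\to\gamma^*(P)$, but no computable sequence of rationals tending to zero bounds $\gamma_N-\gamma^*(P)$ for all large $N$.
\end{enumerate}
\end{cor}

\begin{proof}
In a), computing the gain of the returned controller, if there is one, would distinguish (i) from (ii).
In b), computing the gains of the finitely many controllers within the bound would do so.
For c), apply Theorem \ref{Thm:Values} to an upper semicomputable number that is not computable.
Convergence follows from Theorem \ref{Thm:FiniteMemory}.
Since $\gamma_N$ can be computed from $N$, a computable error bound would make the limit computable.
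\end{proof}

Finally we return to the setting of \cite{T13}.
There the plant is $x(t+1)=f(x(t),u(t))$, $y(t)=g(x(t))$, $v(t)=h(x(t))$, with an arbitrary real initial state and no exogenous input.
The objective is $\sup_T\sum_{t\le T}\mu(v(t))<\infty$ for a real valued $\mu$.
For $v=(v_1,v_2)\in\{0,1\}^2$, put $\mu_\gamma(v)=v_1-\gamma v_2$.

\begin{cor}
\label{Cor:NoExogenous}
Fix rationals $0<\gamma_1<\gamma_2$.
Consider blind plants of the form just described, with scalar piecewise affine dynamics, three control letters and $v\in\{0,1\}^2$.
No algorithm distinguishes those for which a window controller meets the objective with $\mu_{\gamma_1}$ from those for which no controller meets it with $\mu_{\gamma_2}$.
\end{cor}

\begin{proof}
Take $Z$ as in the proof of Theorem \ref{Thm:Gap}, and $k$ with $2^{k/6}/4>\gamma_2$.
Add to $P_{Z,k}$ a copy of its initial state at which the performance output is $1$, and a third control letter, \emph{reset}, which sends every state to this copy.
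Number the states $0,\dots,n$, and let $\hat f$ and $\hat h$ be the resulting transition and performance output maps.
For $x\in\mathbb{R}$, put $j=\lfloor x\rfloor\bmod(n+1)$, $\theta=x-\lfloor x\rfloor$ and $r=\lfloor2\theta\rfloor$, and define
\[
f(x,u)=\hat f(j,u,r)+2\theta-r,\qquad h(x)=(\hat h(j),r).
\]
This plant simulates the finite one from an arbitrary state, with the binary digits of the initial $\theta$ as the disturbance.
Every disturbance with infinitely many zeros arises in this way.

If $Z$ accepts the empty word, apply one reset, followed by the periodic input of Lemma \ref{Lemma:Gain}a) for $\gamma_1$.
This meets the objective with $\mu_{\gamma_1}$ from every initial state.
If the period is $i$, this input is generated by a window controller of length $i+1$.

If $Z$ accepts nothing, consider any input.
If it contains infinitely many resets, the zero disturbance violates the objective with $\mu_{\gamma_2}$.
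Otherwise start from the initial state of $P_{Z,k}$, use the zero disturbance through the last reset, if any, and continue with the disturbance given by Lemma \ref{Lemma:Gain}b) for $\gamma_2$.
The objective is again violated.
The claim follows from Theorem \ref{Thm:Minsky}.
\end{proof}

\section{Conclusions and Future Work}
\label{Sec:Conclusions}

We studied output feedback $\rho/\mu$ synthesis for finite plants with integer weights.
Finite state controllers meet every rational bound that can be met at all, and for positive definite $\rho$ one can decide whether some finite gain is achievable.
The value of the optimal gain, on the other hand, can be any non-negative upper semicomputable real, and no algorithm separates zero from a value exponential in the number of states.
Computable guarantees of near optimality for finite state approximation schemes must therefore rest on additional assumptions about the plant, the sensor or the weights.

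Two questions are left open:
\begin{enumerate}
\item Our comparison tests rely on the controller not seeing its errors.
It would be useful to know whether the optimal gain can be approximated when the performance output is measured and the disturbance is not.
\item Our plants contain absorbing states and retain information indefinitely.
It remains to identify forgetting properties under which the order of a nearly optimal controller can be bounded effectively when $\rho(0)=0$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AGMM25}
M.~Akian, S.~Gaubert, L.~Marchesini, and I.~Morris.
Continuity and approximability of competitive spectral radii.
arXiv:2505.22468, 2025.

\bibitem{ABK11}
S.~Almagor, U.~Boker, and O.~Kupferman.
What's decidable about weighted automata?
In \emph{Proc. ATVA}, 2011.

\bibitem{BHSST16}
F.~Blahoudek, M.~Heizmann, S.~Schewe, J.~Strej\v{c}ek, and M.-H.~Tsai.
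Complementing semi-deterministic B\"uchi automata.
In \emph{Proc. TACAS}, 2016.

\bibitem{BGHJ09}
R.~Bloem, K.~Greimel, T.~A.~Henzinger, and B.~Jobstmann.
Synthesizing robust systems.
In \emph{Proc. FMCAD}, 2009.

\bibitem{CD13}
T.~Colcombet and L.~Daviaud.
Approximate comparison of distance automata.
In \emph{Proc. STACS}, 2013.

\bibitem{DGM17}
L.~Daviaud, P.~Guillon, and G.~Merlet.
Comparison of max-plus automata and joint spectral radius of tropical matrices.
In \emph{Proc. MFCS}, 2017. arXiv:1612.02647.

\bibitem{DDGRT10}
A.~Degorre, L.~Doyen, R.~Gentilini, J.-F.~Raskin, and S.~Toru\'nczyk.
Energy and mean-payoff games with imperfect information.
In \emph{Proc. CSL}, 2010.

\bibitem{DGKF89}
J.~C.~Doyle, K.~Glover, P.~P.~Khargonekar, and B.~A.~Francis.
State-space solutions to standard $H_2$ and $H_\infty$ control problems.
\emph{IEEE Transactions on Automatic Control}, 34(8), 1989.

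\bibitem{GTW02}
E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors.
\emph{Automata, Logics, and Infinite Games}.
LNCS 2500, Springer, 2002.

\bibitem{HM10}
M.~Hochman and T.~Meyerovitch.
A characterization of the entropies of multidimensional shifts of finite type.
\emph{Annals of Mathematics}, 171(3), 2010.

\bibitem{HU79}
J.~E.~Hopcroft and J.~D.~Ullman.
\emph{Introduction to Automata Theory, Languages, and Computation}.
Addison-Wesley, 1979.

\bibitem{HPPR18}
P.~Hunter, A.~Pauly, G.~A.~P\'erez, and J.-F.~Raskin.
Mean-payoff games with partial observation.
\emph{Theoretical Computer Science}, 735, 2018. arXiv:1309.5462.

\bibitem{Kl91}
N.~Klarlund.
Progress measures for complementation of $\omega$-automata with applications to temporal logic.
In \emph{Proc. FOCS}, 1991.

\bibitem{MHC03}
O.~Madani, S.~Hanks, and A.~Condon.
On the undecidability of probabilistic planning and related stochastic optimization problems.
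\emph{Artificial Intelligence}, 147, 2003.

\bibitem{MS72}
A.~R.~Meyer and L.~J.~Stockmeyer.
The equivalence problem for regular expressions with squaring requires exponential space.
In \emph{Proc. 13th Symposium on Switching and Automata Theory}, 1972.

\bibitem{Mi61}
M.~L.~Minsky.
Recursive unsolvability of Post's problem of ``tag'' and other topics in theory of Turing machines.
\emph{Annals of Mathematics}, 74(3), 1961.

\bibitem{MH84}
S.~Miyano and T.~Hayashi.
Alternating finite automata on $\omega$-words.
\emph{Theoretical Computer Science}, 32, 1984.

\bibitem{Oh23}
P.~Ohlmann.
Characterizing positionality in games of infinite duration over infinite graphs.
\emph{TheoretiCS}, 2, 2023.

\bibitem{TBCSM12}
P.~Tabuada, A.~Balkan, S.~Y.~Caliskan, Y.~Shoukry, and R.~Majumdar.
Input-output robustness for discrete systems.
In \emph{Proc. EMSOFT}, 2012.

\bibitem{T12}
D.~C.~Tarraf.
A control-oriented notion of finite state approximation.
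\emph{IEEE Transactions on Automatic Control}, 57(12), 2012. arXiv:1105.3788.

\bibitem{T13}
D.~C.~Tarraf.
An input-output construction of finite state $\rho/\mu$ approximations for control design.
arXiv:1302.6289, 2013.

\bibitem{TMD08}
D.~C.~Tarraf, A.~Megretski, and M.~A.~Dahleh.
A framework for robust stability of systems over finite alphabets.
\emph{IEEE Transactions on Automatic Control}, 53(5), 2008.

\bibitem{TMD11}
D.~C.~Tarraf, A.~Megretski, and M.~A.~Dahleh.
Finite approximations of switched homogeneous systems for controller synthesis.
\emph{IEEE Transactions on Automatic Control}, 56(5), 2011.

\end{thebibliography}

\end{document}
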